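\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Robust selection with information discovery:\\ arbitrary query sets and failure penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of selecting $p$ out of $n$ items when up to $\Gamma$ items may fail and some items can be inspected beforehand. Chen, Goerigk and Poss solved the case where any $q$ items can be inspected and at most $b$ selected items are allowed to fail. We remove both restrictions. For an arbitrary non-decreasing penalty on the number of failures, we prove a combinatorial formula for the value of every query set. Under a cardinality bound on the queries, the formula gives an exact algorithm with expected running time $O(n\log n)$. When the queries are limited by a knapsack constraint, or by any matroid given by an oracle, it leads to a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme. The matroid case rests on an exact reduction to partition matroids with blocks of size at most two. In the original model, this case is polynomial for $b=0$ and NP-hard for every fixed $b\geq1$. We also show that the variant with item-dependent cost deviations is coNP-hard.
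\end{abstract}

\section{Introduction}

Budgeted uncertainty~\cite{BS} protects a combinatorial decision against all scenarios in which at most $\Gamma$ parameters leave their nominal values. In robust optimization with decision-dependent information discovery (DDID), the decision maker may also inspect some parameters before committing to a solution. Vayanos, Georghiou and Yu~\cite{VGY} proposed this model, with applications to project portfolios and preference elicitation. Exact methods for uncertain costs were developed in~\cite{PGDT,OPR}.

Chen, Goerigk and Poss~\cite{CGP} investigated the complexity of DDID for the selection problem, whose feasible set is $\X=\{X\subseteq[n]:|X|=p\}$. We work with the following extension of their model. Item $i$ has a known cost $c_i$, and an unknown set $D$ of at most $\Gamma$ items fails. The decision maker queries a set $I$ from a family $\I\subseteq2^{[n]}$, learns $F=D\cap I$, and selects $X\in\X$. A non-decreasing function $f:\{0,\dots,n\}\to\mathbb{Q}\cup\{+\infty\}$ penalizes the number of selected items that fail. With
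\[
\phi(I,F)=\min_{X\in\X}\ \max_{|D|\leq\Gamma,\ D\cap I=F}\ c(X)+f(|X\cap D|),
\]
the problem with \emph{Failure Penalties} is
\begin{equation}\label{eq:FP}\tag{FP}
\min_{I\in\I}\Phi(I),\qquad\text{where}\qquad\Phi(I)=\max_{F\subseteq I,\ |F|\leq\Gamma}\phi(I,F).
\end{equation}
The \emph{Constraint Uncertainty} problem of~\cite{CGP} is the special case
\begin{equation}\label{eq:CU}\tag{CU}
f(s)=0\ \text{ for } s\leq b,\qquad f(s)=+\infty\ \text{ for } s>b.
\end{equation}
A linear penalty gives $p$-selection under objective uncertainty with equal deviations. We consider the families
\[
\I^{SEL}=\{I:|I|\leq q\},\qquad \I^{KP}=\{I:a(I)\leq C\},\qquad \I^{MAT}=\{I:I\text{ is independent in }\M\},
\]
where the weights $a_i$ and the capacity $C$ are non-negative, and $\M$ is a matroid on $[n]$ given by an independence oracle. Matroids model, for instance, query quotas per supplier, or inspectors who are each qualified for only some of the items. The main theorem of~\cite{CGP} concerns the first family.

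\begin{theorem}[{\cite[Theorem 2]{CGP}}]\label{thm:CGP}
Let $c_1\leq\dots\leq c_n$, $n\geq p+q$, $p>b$ and $\Gamma>b$. If \eqref{eq:CU} with $\I=\I^{SEL}$ is feasible, then $\{b+1,\dots,b+q\}$ is an optimal query set, and its value is $\sum_{i=1}^bc_i+\sum_{i=\Gamma+1}^{\Gamma+p-b}c_i$.
\end{theorem}

For other families, \cite{CGP} proves that \eqref{eq:CU} is NP-hard over $\I^{KP}$, computes $\Phi(I)$ by linear programming, and derives a mixed-integer formulation. Objective uncertainty is treated there for $p=1$. More recently, Chen, German, Omer and Poss~\cite{CGOP} studied objective uncertainty with a \emph{continuous} budget and a cardinality bound on the queries. They proved NP-completeness for $p=2$ and gave a polynomial algorithm for equal deviations. We know of no earlier approximation guarantee or pseudo-polynomial algorithm for \eqref{eq:CU} over $\I^{KP}$ or $\I^{MAT}$, and of no earlier result on general penalties.

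\paragraph{Contributions and structure of the paper}
Section~\ref{sec:FP} treats an arbitrary penalty. We first show that the value of any query set is determined by two of its subsets that meet in a single item (Theorem~\ref{thm:formula}). This turns the four-level problem into the minimization of the larger of two costs. Over $\I^{SEL}$, it follows that some optimal query set is an interval of the cost order, whatever the penalty, and that it can be found in expected time $O(n\log n)$ (Theorem~\ref{thm:sel}). Over $\I^{KP}$ and $\I^{MAT}$, we obtain a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme, or FPTAS (Theorems~\ref{thm:kp} and~\ref{thm:mat}). The matroid case needs a further idea, because optimizing over an oracle matroid under one linear side constraint admits no FPTAS~\cite{DKS}. We show that only the ranks of certain intervals matter, and that a partition matroid reproduces these ranks.

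Section~\ref{sec:CU} specializes to \eqref{eq:CU}. We recover Theorem~\ref{thm:CGP} without the hypothesis $n\geq p+q$, and give a mixed-integer formulation with $O(n)$ variables and no big-$M$ coefficients. We then prove that the matroid case is solved by the greedy algorithm if $b=0$ and is NP-hard for every fixed $b\geq1$ (Theorem~\ref{thm:dichotomy}). Hence neither FPTAS can be replaced by an exact polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$. Section~\ref{sec:OU} takes up a question raised in the conclusion of~\cite{CGP}: we show that objective uncertainty with a discrete budget and general $p$ is coNP-hard, already over $\I^{SEL}$.

\paragraph{Additional references}
Our matroid reduction combines two classical tools. One is Rado's theorem on independent transversals~\cite{Rado}. The other is the description of the relative position of two flags by a permutation~\cite{Abels}, which also underlies the encoding of interval ranks in the theory of positroids~\cite{KLS}. The cost rounding follows Ibarra and Kim~\cite{IK}. Matroids also occur in explorable uncertainty, see, e.g., \cite{MS}. There the matroid constrains the solution rather than the queries, and the aim is to certify optimality at minimum query cost.

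\paragraph{Further notation}
We write $[u,v]=\{u,\dots,v\}$, $[v]=[1,v]$ and $c(S)=\sum_{i\in S}c_i$, and abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ by $S+i$ and $S-i$. A minimum over the empty set is $+\infty$. For $S,S'\subseteq[n]$, we write $S\preceq S'$ if $|S|=|S'|$ and, for each $t$, the $t$-th smallest element of $S$ is at most the $t$-th smallest element of $S'$. Our hardness proofs use the NP-complete problem \textsc{Equipartition}~\cite[SP12]{GJ}: given positive integers $s_1,\dots,s_{2h}$ with sum $2T$, is there a set $S$ with $|S|=h$ and $s(S)=T$? We may assume that $h\geq2$ and $s_i\leq T$ for all $i$.

\section{Failure penalties}\label{sec:FP}

Section~\ref{sec:basic} describes the best response to an observation. Section~\ref{sec:formula} derives the formula for $\Phi(I)$, and Section~\ref{sec:algo} applies it to the three families.

\subsection{Additional definitions and basic properties}\label{sec:basic}

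\begin{assumption}\label{ass}
We have $p,\Gamma\in[n]$, the costs are integers with $0\leq c_1\leq\dots\leq c_n$, and $f\geq0$.
\end{assumption}

Adding a constant to all costs, or to $f$, shifts the objective by a constant. Non-negativity is therefore a restriction only for approximation ratios, and we allow negative costs in the reductions from \textsc{Equipartition}.

For $R,K\subseteq[n]$, let
\[
\alpha(R)=\min\{c(X):X\in\X,\ R\subseteq X\},\qquad
\beta(K)=\min\{c(Y):Y\in\X,\ Y\cap K=\emptyset\},
\]
and
\[
A(R)=\alpha(R)+f(p-|R|),\qquad B(K)=\beta(K)+f(\Gamma-|K|).
\]
We set $A(R)=+\infty$ if $|R|>p$ and $B(K)=+\infty$ if $|K|>\Gamma$. These values correspond to two ways of using an observation: select a set $R$ of items known to work, or avoid a set $K$ of items known to fail. For \eqref{eq:CU}, the same two cases appear in~\cite[Section 3.3]{CGP}.

\begin{lemma}\label{lem:response}
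For $F\subseteq I$ with $|F|\leq\Gamma$,
\[
\phi(I,F)=\min\Big\{\min_{R\subseteq I\setminus F}A(R),\ \min_{K\subseteq F}B(K)\Big\}.
\]
If $|F|=\Gamma$, the second term attains the minimum.
\end{lemma}
\begin{proof}
For fixed $X$, the largest possible value of $|X\cap D|$ is
\begin{equation}\label{eq:count}
|X\cap F|+\min\{|X\setminus I|,\ \Gamma-|F|\}=\min\{p-|X\cap(I\setminus F)|,\ \Gamma-|F\setminus X|\}.
\end{equation}
Since $f$ is non-decreasing, the worst-case penalty of $X$ is the smallest of the numbers $f(p-|R|)$ for $R\subseteq X\cap(I\setminus F)$ and $f(\Gamma-|K|)$ for $K\subseteq F\setminus X$. Adding $c(X)$ and minimizing over $X$ for fixed $R$ or $K$ gives the formula. If $|F|=\Gamma$, the second term attains the minimum in~\eqref{eq:count} for every $X$.
\end{proof}

In particular, $\Phi(\emptyset)=\min\{A(\emptyset),B(\emptyset)\}=c([p])+f(\min\{p,\Gamma\})$, and $\Phi(I)\leq\Phi(\emptyset)$ for all $I$.

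\begin{lemma}\label{lem:shift}
If $S\preceq S'$, then $A(S)\leq A(S')$ and $B(S)\geq B(S')$.
\end{lemma}
\begin{proof}
We can pass from $S'$ to $S$ by replacing one element at a time, in increasing order. It thus suffices to treat $S=S'-j+i$ with $i<j$, $j\in S'$ and $i\notin S'$. The penalty terms coincide. If $X\in\X$ contains $S'$, then either $i\in X$ and $X$ contains $S$, or $X-j+i\in\X$ contains $S$. If $Y\in\X$ avoids $S$, then either $j\notin Y$ and $Y$ avoids $S'$, or $Y-j+i\in\X$ avoids $S'$. Neither exchange increases the cost.
\end{proof}

\subsection{Expression of $\Phi(I)$}\label{sec:formula}

A \emph{pivot pair} is a pair $(K,R)$ of non-empty subsets of $[n]$ with $\max K=\min R$. This common item is the \emph{pivot}, and the \emph{value} of the pair is
\[
\val(K,R)=\max\{B(K),A(R)\}.
\]

\begin{theorem}\label{thm:formula}
For every non-decreasing penalty and every $I\subseteq[n]$,
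\[
\Phi(I)=\min\Big\{\Phi(\emptyset),\ \min\{\val(K,R):(K,R)\text{ is a pivot pair},\ K\cup R\subseteq I\}\Big\}.
\]
The identity remains true if $K\cup R$ is required to consist of consecutive elements of $I$.
\end{theorem}
\begin{proof}
We first prove ``$\leq$''. Let $(K,R)$ be a pivot pair with $W=K\cup R\subseteq I$, and let $F$ be any observation. As $|W|=|K|+|R|-1$, one of the following cases occurs.
\begin{itemize}
\item $W\cap F$ contains a set $K'$ of size $|K|$. Since $K$ consists of the smallest elements of $W$, we have $K\preceq K'$. Lemmas~\ref{lem:response} and~\ref{lem:shift} give $\phi(I,F)\leq B(K')\leq B(K)$.
\item $W\setminus F$ contains a set $R'$ of size $|R|$. Since $R$ consists of the largest elements of $W$, we have $R'\preceq R$, and so $\phi(I,F)\leq A(R')\leq A(R)$.
\end{itemize}
Thus $\Phi(I)\leq\val(K,R)$.

For ``$\geq$'', let $V=\Phi(I)$. We may assume $V<\Phi(\emptyset)$, so that $A(\emptyset)>V$ and $B(\emptyset)>V$. Write $I=\{i_1<\dots<i_m\}$. As in~\cite{CGP}, we consider attacks on the cheapest queried items, namely $F_g=\{i_1,\dots,i_g\}$ for $0\leq g\leq\min\{m,\Gamma\}$. Call $g$ \emph{large} if $B(K)\leq V$ for some $K\subseteq F_g$.

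The index $0$ is not large. The index $g=\min\{m,\Gamma\}$ is large. Indeed, $\phi(I,F_g)\leq V$, and the second term in Lemma~\ref{lem:response} attains the minimum: for $g=m$ the first term is $A(\emptyset)>V$, and for $g=\Gamma$ this is the last assertion of the lemma.

Let $t\geq1$ be the smallest large index, and take $K\subseteq F_t$ with $B(K)\leq V$. Since $t-1$ is not large and $\phi(I,F_{t-1})\leq V$, there is $R\subseteq\{i_t,\dots,i_m\}$ with $A(R)\leq V$. Both sets are non-empty. Replace $K$ by the $|K|$ largest elements of $F_t$, and $R$ by the $|R|$ smallest elements of $\{i_t,\dots,i_m\}$. By Lemma~\ref{lem:shift}, the result is a pivot pair of value at most $V$. Its pivot is $i_t$, and its items are consecutive in $I$.
\end{proof}

\subsection{Algorithms for special cases}\label{sec:algo}

Let $z_j(\I)$ be the smallest value of a pivot pair $(K,R)$ with pivot $j$ and $K\cup R\in\I$. Our three families are closed under taking subsets, so Theorem~\ref{thm:formula} gives
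\begin{equation}\label{eq:pivot}
\min_{I\in\I}\Phi(I)=\min\{\Phi(\emptyset),z_1(\I),\dots,z_n(\I)\}.
\end{equation}
Moreover, $\Phi(K\cup R)\leq\val(K,R)$. It is therefore enough to find an optimal, or nearly optimal, pair for each pivot.

\subsubsection{Selection query sets}

\begin{theorem}\label{thm:sel}
If $\I=\I^{SEL}$, then for every non-decreasing penalty, \eqref{eq:FP} has an optimal query set that is an interval of $[n]$, possibly empty. It can be found in time $O(n^2)$, or by a randomized algorithm in expected time $O(n\log n)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:shift}, the best pair with pivot $j$, $|K|=k$ and $|R|=r$ is $K=[j-k+1,j]$, $R=[j,j+r-1]$. Together with~\eqref{eq:pivot}, this proves the first claim.

For $k,r\in[n]$, put $B_j(k)=B([j-k+1,j])$ and $A_j(r)=A([j,j+r-1])$, with value $+\infty$ if the interval leaves $[n]$. For intervals in $[n]$ with $r\leq p$ and $k\leq n-p$,
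\begin{align*}
\alpha([j,j+r-1])&=\begin{cases}c([p])&\text{if }j\leq p-r,\\ c([p-r])+c([j,j+r-1])&\text{otherwise,}\end{cases}\\
\beta([j-k+1,j])&=\begin{cases}c([p])&\text{if }j\geq p+k,\\ c([p+k])-c([j-k+1,j])&\text{otherwise.}\end{cases}
\end{align*}
Larger $r$ or $k$ give $+\infty$. After sorting and computing prefix sums, each $A_j(r)$ and $B_j(k)$ is thus available in constant time. Using prefix minima of $A_j$, we obtain
\[
z_j=\min_{k+r\leq q+1}\max\{B_j(k),A_j(r)\}
\]
in time $O(n)$. This proves the deterministic bound.

For a threshold $V$, let $r_j=\min\{r:A_j(r)<V\}$ and $k_j=\min\{k:B_j(k)<V\}$. By Lemma~\ref{lem:shift}, $r_j$ is non-decreasing and $k_j$ is non-increasing in $j$, so two linear scans compute all these numbers. They determine $J(V)=\{j:z_j<V\}$, because $z_j<V$ if and only if $k_j+r_j\leq q+1$. Start with $V=\Phi(\emptyset)$. While $J(V)\neq\emptyset$, draw $j\in J(V)$ uniformly and set $V=z_j$. Each round takes time $O(n)$ and, with probability at least $1/2$, removes at least half of $J(V)$. The expected number of rounds is $O(\log n)$, and the final $V$ is optimal by~\eqref{eq:pivot}.
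\end{proof}

\subsubsection{Knapsack query sets}

We treat a slightly larger class, which we need again for matroids. A \emph{paired knapsack family} is given by a partition of $[n]$ into blocks of size at most two, a set $Z$ of forbidden items, weights $a_i\geq0$ and a capacity $C\geq0$. It consists of the sets $I\subseteq[n]\setminus Z$ that contain at most one item per block and satisfy $a(I)\leq C$.

\begin{lemma}\label{lem:dp}
Let $\I$ be a paired knapsack family and $j\in[n]$. A pair attaining $z_j(\I)$ can be found with $O(n^5(1+pc_n)^2)$ arithmetic operations. For $\varepsilon>0$, a pair with pivot $j$, union in $\I$ and value at most $(1+\varepsilon)z_j(\I)$ can be found in time polynomial in the input size and $1/\varepsilon$. Both algorithms detect the case $z_j(\I)=+\infty$.
\end{lemma}
\begin{proof}
For $W\subseteq[n]$, write $K=W\cap[1,j]$ and $R=W\cap[j,n]$. By definition, $z_j(\I)$ is the minimum of
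\begin{equation}\label{eq:score}
\max\{c(X)+f(p-|R|),\ c(Y)+f(\Gamma-|K|)\}
\end{equation}
over all triples $(W,X,Y)$ that satisfy
\begin{enumerate}
\item[(i)] $j\in W$, $W\cap Z=\emptyset$, $W$ has at most one item per block, $R\subseteq X$ and $K\cap Y=\emptyset$;
\item[(ii)] $|X|=|Y|=p$, $|K|\leq\Gamma$ and $a(W)\leq C$.
\end{enumerate}
The conditions in (i) can be checked block by block. We process the blocks in any order and try, for each, the at most $64$ ways of placing its items in $W$, $X$ and $Y$. The state of a partial triple is $(|K|,|R|,|X|,|Y|,c(X),c(Y))$. For each state with $|X|,|Y|\leq p$, we keep a partial triple of minimum weight $a(W)$. This is valid because the state and the weight are additive over blocks. There are $O(n^4(1+pc_n)^2)$ states per block. The final states and weights determine both (ii) and~\eqref{eq:score}, which proves the first claim.

For the second claim, try each $\lambda\in\{c_1,\dots,c_n\}$. Exclude the items of cost above $\lambda$ from $X$ and $Y$. If $\lambda>0$, round the other costs up to multiples of $\varepsilon\lambda/p$. In this unit they are integers bounded by $\lceil p/\varepsilon\rceil$, so the dynamic program runs in polynomial time. Rounding increases~\eqref{eq:score} by an amount between $0$ and $\varepsilon\lambda$. When $\lambda$ is the largest cost in $X\cup Y$ for an optimal triple, that triple remains available, and $\lambda\leq z_j(\I)$ by Assumption~\ref{ass}. The best pair found over all $\lambda$ therefore has value at most $(1+\varepsilon)z_j(\I)$.
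\end{proof}

Taking singleton blocks and $Z=\emptyset$, and applying~\eqref{eq:pivot}, we obtain the following.

\begin{theorem}\label{thm:kp}
If $\I=\I^{KP}$, then \eqref{eq:FP} can be solved in time polynomial in the input size and $c_n$, and it admits an FPTAS.
\end{theorem}

\subsubsection{Matroid query sets}

Rado's theorem~\cite{Rado} states that subsets $S_1,\dots,S_m$ of a matroid have distinct representatives forming an independent set if and only if $\bigcup_{i\in J}S_i$ has rank at least $|J|$ for every $J\subseteq[m]$. Such representatives can be found in polynomial time by matroid intersection~\cite{Edmonds}.

We call two matroids on $[n]$ \emph{$j$-equivalent} if they assign the same rank to every interval that contains $j$.

\begin{lemma}\label{lem:transfer}
Let $\M$ and $\N$ be $j$-equivalent, and let $(K,R)$ be a pair with pivot $j$ whose union is independent in $\M$. In polynomial time, one can find a pair $(K',R')$ with pivot $j$ whose union is independent in $\N$ and which satisfies $\val(K',R')\leq\val(K,R)$.
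\end{lemma}
\begin{proof}
Let $S_w=[w,j]$ for $w\in K$ and $S_w=[j,w]$ for $w\in R$. For non-empty $J\subseteq K\cup R$, the set $\bigcup_{w\in J}S_w$ is an interval that contains both $j$ and $J$. Its rank in $\M$ is at least $|J|$, and hence so is its rank in $\N$. Rado's theorem provides distinct items $e_w\in S_w$, $w\in K\cup R$, that are independent in $\N$.

Put $K'=\{e_w:w\in K\}$ and $R'=\{e_w:w\in R\}$. As $e_j=j$, this is a pair with pivot $j$. We have $e_w\geq w$ on $K$ and $e_w\leq w$ on $R$, so $K\preceq K'$ and $R'\preceq R$. Lemma~\ref{lem:shift} completes the proof.
\end{proof}

\begin{lemma}\label{lem:partition}
If $j$ is not a loop of $\M$, one can construct in polynomial time a $j$-equivalent matroid $\N_j$ whose independent sets form a paired knapsack family with zero weights.
\end{lemma}
\begin{proof}
Let $\cl$ be the closure operator of $\M$. For $u<j$ and $v>j$, define
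\[
\tau(u)=\min\{v'\in[j,n]:u\in\cl([u+1,v'])\},\qquad
\sigma(v)=\max\{u'\in[1,j]:v\in\cl([u',v-1])\},
\]
with values $+\infty$ and $-\infty$, respectively, if the set is empty. Let $u<j<v$ and $S=[u+1,v-1]$. Monotonicity of the closure and the exchange axiom give
\[
\tau(u)=v\iff u\in\cl(S+v)\setminus\cl(S)\iff v\in\cl(S+u)\setminus\cl(S)\iff\sigma(v)=u.
\]
Consequently, the sets $\{u,v\}$ with $u<j<v$ and $\tau(u)=v$ are pairwise disjoint, and none of them meets
\[
Z=\{u<j:\tau(u)=j\}\cup\{v>j:\sigma(v)=j\}.
\]
Take these sets as blocks, let all other items be singleton blocks, and forbid $Z$. This defines a partition matroid $\N_j$, in which the rank of a set $U$ is the number of blocks that meet $U\setminus Z$. The construction uses polynomially many oracle calls.

Both matroids give rank one to $\{j\}$. Any interval containing $j$ is reached by extending $\{j\}$ first to the right and then to the left, so it suffices to compare the rank increments.
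\begin{itemize}
\item Add $v>j$ to $[j,v-1]$. The rank in $\M$ is unchanged exactly when $\sigma(v)=j$, that is, when $v\in Z$. The same holds in $\N_j$, because a partner of $v$ would be smaller than $j$.
\item Add $u<j$ to $[u+1,v]$, where $v\geq j$. The rank in $\M$ is unchanged exactly when $\tau(u)\leq v$. This means that $u\in Z$ or that $u$ has a partner in $[j+1,v]$, which is exactly when the rank in $\N_j$ is unchanged.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:mat}
If $\I=\I^{MAT}$, then \eqref{eq:FP} can be solved in time polynomial in the input size and $c_n$, and it admits an FPTAS. Both algorithms are deterministic and access $\M$ only through its independence oracle.
\end{theorem}
\begin{proof}
A loop cannot be the pivot of an independent pair. For every other item $j$, construct $\N_j$. Lemma~\ref{lem:transfer}, used in both directions, shows that $z_j$ is the same for $\M$ and $\N_j$. Find an optimal or $(1+\varepsilon)$-approximate pair for $\N_j$ by Lemma~\ref{lem:dp}, and convert it by Lemma~\ref{lem:transfer} into a pair for $\M$ of no larger value. By~\eqref{eq:pivot}, it remains to return the union of the best pair, or $\emptyset$ if no pair has value below $\Phi(\emptyset)$.
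\end{proof}

\section{Constraint uncertainty}\label{sec:CU}

We now return to \eqref{eq:CU}. If $b\geq\min\{p,\Gamma\}$, the constraint is vacuous. We therefore assume $0\leq b<\min\{p,\Gamma\}$ and fix
\[
k=\Gamma-b,\qquad r=p-b,\qquad \ell=k+r-1.
\]
For a set $W$ of $\ell$ items, $W^-$ denotes its $k$ smallest and $W^+$ its $r$ largest elements.

\subsection{Expression of $\Phi(I)$ and a compact formulation}

\begin{corollary}\label{cor:CU}
In problem~\eqref{eq:CU}, every $I\subseteq[n]$ satisfies
\[
\Phi(I)=\min_{W\subseteq I,\ |W|=\ell}\ \max\{\beta(W^-),\alpha(W^+)\},
\]
and it suffices to consider sets $W$ of consecutive elements of $I$. In particular, $\Phi(I)$ is finite if and only if $|I|\geq\ell$ and $n\geq p+k$.
\end{corollary}
\begin{proof}
Here $\Phi(\emptyset)=+\infty$, and a pivot pair of finite value has $|K|\geq k$ and $|R|\geq r$. Deleting the smallest elements of $K$ and the largest elements of $R$ until equality holds does not increase the value. The pairs with $|K|=k$ and $|R|=r$ are exactly the pairs $(W^-,W^+)$, so the formula follows from Theorem~\ref{thm:formula}. Finally, $\alpha(W^+)$ is always finite, and $\beta(W^-)$ is finite if and only if $n-k\geq p$.
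\end{proof}

Thus, whatever the family $\I$, at most $\Gamma+p-2b-1$ queries are useful. The corollary also gives a mixed-integer formulation. Let $\mathcal W$ be the set of incidence vectors of $\I$, and let binary vectors $\pi,\kappa,\rho,x,y$ describe the pivot, $W^-$, $W^+$ and the two selections. Then \eqref{eq:CU} is equivalent to
\begin{align*}
\min\ &\eta\\
\text{s.t. }&\eta\geq c^\top x,\quad\eta\geq c^\top y,\quad w\in\mathcal W,\\
&\pi([n])=1,\quad\kappa([n])=k,\quad\rho([n])=r,\quad x([n])=y([n])=p,\\
&\pi_i\leq\kappa_i\leq\pi([i,n]),\quad\pi_i\leq\rho_i\leq\pi([1,i]),&&i\in[n],\\
&\kappa_i\leq w_i,\quad\rho_i\leq w_i,\quad\rho_i\leq x_i,\quad\kappa_i+y_i\leq1,&&i\in[n].
\end{align*}
Apart from the description of $\mathcal W$, this model has $O(n)$ variables and constraints. The model in~\cite{CGP} has $\Theta(n\Gamma)$ variables, $\Theta(n^2\Gamma)$ constraints and big-$M$ coefficients.

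\subsection{Selection query sets}

Suppose that $n\geq p+k=\Gamma+r$. As observed in~\cite{CGP}, the adversary can commit to $D=[\Gamma]$, so
\begin{equation}\label{eq:LB}
\Phi(I)\geq L:=c([b])+c([\Gamma+1,\Gamma+r])\qquad\text{for all }I.
\end{equation}
Theorem~\ref{thm:CGP} is contained in the next statement.

\begin{corollary}
Problem~\eqref{eq:CU} with $\I=\I^{SEL}$ is feasible if and only if $q\geq\ell$ and $n\geq p+k$. In that case its value is $L$, and every $I\in\I^{SEL}$ that contains $[b+1,b+\ell]$ is optimal.
\end{corollary}
\begin{proof}
For $W=[b+1,b+\ell]$, we have $W^-=[b+1,\Gamma]$ and $W^+=[\Gamma,\Gamma+r-1]$. Hence $\beta(W^-)=L$ and $\alpha(W^+)=c([b])+c(W^+)\leq L$. Apply Corollary~\ref{cor:CU} and~\eqref{eq:LB}.
\end{proof}

\subsection{Matroid query sets}

\begin{theorem}\label{thm:dichotomy}
Consider \eqref{eq:CU} with $\I=\I^{MAT}$.
\begin{enumerate}
\item If $b=0$ and the problem is feasible, the first $\ell$ items accepted by the matroid greedy algorithm, scanning in the order $1,\dots,n$, form an optimal query set.
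\item For every fixed $b\geq1$, the problem is NP-hard, even for partition matroids with blocks of size at most two.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $|W|=\ell$ and $j=\min W^+$. Since $r=p$, we have $\alpha(W^+)=c(W^+)$. If $W^-=[\Gamma]$, then $\beta(W^-)=L$. Otherwise, some $i<j$ lies outside $W^-$. The selection $W^+-j+i$ then avoids $W^-$, so $\beta(W^-)\leq c(W^+)$. In view of~\eqref{eq:LB}, both cases give $\Phi(W)=\max\{L,c(W^+)\}$. The greedy set $W_0$ satisfies $W_0\preceq W$ for every independent set $W$ of size $\ell$~\cite{Gale}. It therefore minimizes $c(W^+)$, and it is optimal by Corollary~\ref{cor:CU}.

2. Take an instance of \textsc{Equipartition}. Let $t$ be the sum of its two smallest numbers, and put
\[
M=2T,\qquad\zeta=-2(h-1)M-2T+t.
\]
For each $i\in[2h]$, create a block with a \emph{low} item $u_i$ of cost $-M-s_i$ and a \emph{high} item $v_i$ of cost $M+s_i$. Add two singleton blocks: an item $e$ of cost $\zeta$ and an item $o$ of cost $0$. At most one item per block may be queried. Finally, add $b-1$ loops of cost $\zeta$. Since $\zeta\leq-2M$, the $b$ items of cost $\zeta$ are the cheapest ones. Set $p=b+h+1$, $\Gamma=b+h+2$ and
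\[
V=b\zeta+hM+T=(b-1)\zeta-hM-T+2M+t.
\]
Then $k=h+2$ and $r=h+1$, and $\ell=2h+2$ is the rank of the matroid. By Corollary~\ref{cor:CU}, only the bases
\[
W=\{e,o\}\cup\{u_i:i\notin S\}\cup\{v_i:i\in S\},\qquad S\subseteq[2h],
\]
have finite value, and this value is $\max\{\beta(W^-),\alpha(W^+)\}$. There are three cases.
\begin{itemize}
\item If $|S|>h$, then $W^+$ consists of $h+1$ high items, so $\alpha(W^+)\geq b\zeta+(h+1)M>V$.
\item If $|S|<h$, then $W^-$ consists of $e$ and $h+1$ low items. The $p$ cheapest other items are the loops, $h-1$ low items, $o$ and the two cheapest high items. Hence
\[
\beta(W^-)\geq(b-1)\zeta-(h-1)M-2T+2M+t=V+M-T>V.
\]
\item If $|S|=h$, the pivot is $o$, and $\alpha(W^+)=b\zeta+hM+s(S)=V+s(S)-T$. The $p$ cheapest items outside $W^-$ are the loops, the $u_i$ with $i\in S$ and the two cheapest high items. Hence $\beta(W^-)=V+T-s(S)$, and $\Phi(W)=V+|s(S)-T|$.
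\end{itemize}
The optimal value is thus at most $V$ exactly for the yes-instances.
\end{proof}

\subsection{Hardness of two extensions}

The approximation schemes of Theorems~\ref{thm:kp} and~\ref{thm:mat} cannot be merged into one.

\begin{proposition}
In the independence oracle model, \eqref{eq:CU} with $\I=\I^{MAT}\cap\I^{KP}$ has no FPTAS, even for $\Gamma=1$ and $b=0$.
\end{proposition}
\begin{proof}
By~\cite[Theorem 1.1]{DKS}, there is no FPTAS for minimizing a non-negative cost $c(W)$ over the bases $W$ of an oracle matroid subject to $a(W)\leq C$. Given such an instance, let $p$ be the rank and add a loop of cost $0$ as item $1$. Then $\ell=p$, so the admissible query sets of finite value are the bases with $a(W)\leq C$. None contains item $1$. The first part of the proof of Theorem~\ref{thm:dichotomy} then gives $\Phi(W)=c(W)$.
\end{proof}

Theorem~\ref{thm:sel} also depends on the budget being discrete. In the continuous version of \eqref{eq:CU}, a scenario is a vector $\delta\in[0,1]^n$ with $\delta([n])\leq\Gamma$, a query reveals $\delta_i$, and the constraint is $\delta(X)\leq b$. The introduction of~\cite{CGOP} reports earlier NP-hardness results for DDID with one uncertain constraint. We record the following case only to delimit our results, without a claim of priority.

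\begin{proposition}
The continuous version of \eqref{eq:CU} with $\I=\I^{SEL}$ is NP-hard, even for $q=n$, $\Gamma=2$ and $b=1$.
\end{proposition}
\begin{proof}
Given an instance of \textsc{Equipartition}, let $n=2h$, $p=h$ and $c_i=s_i$. If a solution $S$ exists, query all items. In every scenario, $S$ or its complement is feasible, so the value is at most $T$. Otherwise, let the adversary commit to $\delta_i=1/h+(T/h-s_i)/(2hT)$. This vector lies in $[0,1]^n$, has sum $2$, and satisfies $\delta(X)=1+(T-c(X))/(2hT)$ for $X\in\X$. Every feasible selection thus has $c(X)\geq T$, and equality is impossible.
\end{proof}

\section{Objective uncertainty}\label{sec:OU}

Suppose now that a selection $X$ costs $\bar c(X)+\hat c(X\cap D)$, where $\hat c\geq0$ and, as before, $|D|\leq\Gamma$. For $p=1$, this problem is solvable in linear time over $\I^{SEL}$~\cite{CGP}. For equal deviations and any $p$, it is an instance of \eqref{eq:FP}, so Theorems~\ref{thm:sel}--\ref{thm:mat} apply. We show that the general problem is hard. Unless $\mathrm{NP}=\mathrm{coNP}$, it is not even in NP, unlike its counterpart with a continuous budget~\cite{CGOP}.

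\begin{theorem}\label{thm:OU}
Under objective uncertainty with $\I=\I^{SEL}$, it is coNP-hard to decide whether the optimal value is at most a given number.
\end{theorem}
\begin{proof}
Given an instance of \textsc{Equipartition}, let $m=2h\geq4$, $\lambda=2T$ and $M=m\lambda$, and set
\[
q=m,\qquad\Gamma=2m,\qquad p=3m^2+m-1.
\]
Create a set $E=[m]$ of items with $\bar c_i=s_i-M<0$ and $\hat c_i=s_i+M$. Add $p$ \emph{risky} items with $(\bar c_i,\hat c_i)=(0,2M)$ and $p$ \emph{safe} items with $(\bar c_i,\hat c_i)=(\lambda,0)$. Put $H=hM+T=\hat c(E)/2$ and $P=2T+6m^2T$. Then
\[
P=4T+(p-m)\lambda=\bar c(E)+2M\Gamma.
\]
Since $\bar c_i+2M=\hat c_i$ on $E$, every $F\subseteq E$ satisfies
\begin{equation}\label{eq:risky}
\bar c(E\setminus F)+2M(\Gamma-|F|)=P-\hat c(F).
\end{equation}
Also, as $M>T$, we have $\hat c(F)=H$ if and only if $|F|=h$ and $s(F)=T$. We show that the optimal value is at most $P-H-1$ exactly for the no-instances.

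\emph{No-instances.} Query $E$, and let $F$ be the observation. Selecting $E$ and $p-m$ safe items costs $P-\hat c(E\setminus F)$. Completing $E\setminus F$ with risky items costs at most $P-\hat c(F)$, by~\eqref{eq:risky}. The integers $\hat c(F)$ and $\hat c(E\setminus F)$ are different and sum to $2H$, so one of the two selections costs at most $P-H-1$.

\emph{Yes-instances.} Partition $E$ into $S$ and $S'$ with $\hat c(S)=\hat c(S')=H$, and let $|I|\leq m$. If $I\neq E$, some item of $E$ is not queried, and we name the parts so that it belongs to $S'$. Then
\begin{equation}\label{eq:gain}
\hat c(I\cap S')+\lambda|I\setminus E|\leq H.
\end{equation}
Indeed, equality holds for $I=E$. Otherwise, the two terms are at most $H-M$ and $M$, respectively.

The adversary reveals $F=I\cap S$. Let $X$ be any selection, and let $t$ be the number of its unqueried risky items. We show that $X$ can be made to cost at least $P-H$.
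\begin{itemize}
\item Suppose $t\leq m$. The budget suffices to attack $F$, all of $E\setminus I$, and these $t$ items. Let $w_i=2s_i\leq\lambda$ for $i\in E$, and $w_i=\lambda$ otherwise. Then $w(X)\geq4T+(p-m)\lambda=P$. An item of $X$ costs $w_i-\hat c_i$ if it lies in $I\cap S'$, at least $w_i-\lambda$ if it lies in $I\setminus E$, and at least $w_i$ in all other cases. By~\eqref{eq:gain}, $X$ costs at least $P-H$.
\item Suppose $t>m$. Besides $F$, the adversary attacks $\min\{t,\Gamma-|F|\}$ of these risky items. The items of $X\cap E$ cost at least $\bar c(E\setminus F)$ in total, since those in $F$ have positive cost and $\bar c$ is negative on $E$. By~\eqref{eq:risky} and $\hat c(F)\leq H$, it suffices to show that $X\setminus E$ costs at least $2M(\Gamma-|F|)$. This is clear if $t\geq\Gamma-|F|$. Otherwise, $X$ has at most $m$ items of $E$, at most $m$ queried risky items and at most $2m$ unqueried ones. It therefore contains at least $p-4m\geq2m^2$ safe items, and $X\setminus E$ costs at least $2Mt+2m^2\lambda\geq4mM=2M\Gamma$.
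\end{itemize}
Hence every admissible query set has value at least $P-H$.
\end{proof}

\section{Conclusion}

The optimal query interval of Chen, Goerigk and Poss is one instance of a general fact: for every failure penalty, the benefit of a query set is already achieved by a single pivot pair inside it. This gives an exact polynomial algorithm under a cardinality bound, and fully polynomial approximation schemes under a knapsack or matroid constraint, where exact optimization is NP-hard.

We have not optimized the degree of the dynamic program, nor tested the mixed-integer formulation numerically. Two complexity questions remain open for objective uncertainty with a discrete budget: whether it is $\Sigma_2^p$-complete over $\I^{SEL}$, and whether it is polynomial for each fixed $p\geq2$.

\end{document}
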